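# An invariance form of the theorem of Bednorz and Latała

Claude

*Autonomous unpublished manuscript*

In machine learning the Rademacher statistic serves as an observable substitute for the error deviance. Both are concentrated about their means (see Hush and Scovel [10], who build on [5]), so the quality of the substitute is mainly a question about the two means. Symmetrization compares them up to a factor 2. Central limit theorems compare both with a Gaussian supremum, with constant 1, but their error terms grow with the logarithm of the number of functions. This is so in Chatterjee's invariance theorem [6] and in the recent sharp bounds of Aronow and Lopatto [2] and of Chernozhukov, Chetverikov, Kato and Koike [7]. Classes of unrestricted size are covered by the decomposition theory of Talagrand [14], Bednorz and Latała [3], and Bednorz and Martynek [4], which loses constant factors.

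In this paper we prove an invariance principle in the generality of the decomposition theory. Every finite class can be moved a bounded distance in $L^1$ to a class on which the deviance, the centered Rademacher statistic and the Gaussian supremum have the same mean, up to a prescribed error. Up to the same error, the move increases neither of the first two means. Distance and error are measured relative to the Rademacher complexity, and the constants do not depend on the class, the distribution or the sample size. It follows that the Gaussian part in the Bednorz–Latała theorem can be given the asymptotically optimal constant $1+\delta$. It also follows that the factor 2 of symmetrization drops to $1+\delta$ for learners whose output reveals sufficiently little about each sample point.

We first fix notation and recall the decomposition theorem. Let $X_1,\dots,X_n$ be independent random variables. Let $\mathcal H$ be the space of tuples $t=(t_1,\dots,t_n)$ of functions such that each $t_i(X_i)$ is centered and square integrable, with
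$$\|t\|_1=\sum_i E|t_i(X_i)|,\qquad \|t\|_2^2=\sum_i Et_i(X_i)^2,\qquad \|t\|_\infty=\max_i\sup|t_i|.$$
With independent uniform signs $\sigma_i$, put
$$S(t)=\sum_i t_i(X_i),\qquad R(t)=\sum_i\sigma_it_i(X_i).$$
Let $G$ be the centered Gaussian process with their common covariance. A finite set $T\subset\mathcal H$ *splits at size* $\Lambda$ if each $t\in T$ can be written $t=v(t)+s(t)$ in $\mathcal H$, with
$$E\max_{t\in T}G(v(t))\le\Lambda,\qquad \max_{t\in T}\|s(t)\|_1\le\Lambda .$$
The letter $C$ denotes universal constants, which may change from line to line.

**Theorem 1 (Bednorz, Latała; Bednorz, Martynek)** *Let $T\subset \mathcal H$ be finite.*

*(i) If the $X_i$ are uniform signs, so that $\mathcal H=\mathbb R^n$, then $T$ splits at size $C\,E\max_TS(t)$.*

*(ii) If the $X_i$ are identically distributed and each $t\in T$ has the form $(f,\dots,f)$, then $T$ splits at size $C\,E\max_T|S(t)|$, with parts of the same form.*

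Part (i) is [3]. Part (ii) follows from the fundamental theorem of empirical processes ([4]; [14, Theorem 6.8.3]) by centering its two parts.

Theorem 1 is an input to our argument. It cannot by itself give an asymptotically exact comparison, because $s(t)$ may be as large as the whole supremum and might cancel much of $v(t)$. The main work is to exclude this cancellation when $v(t)$ is spread over arbitrarily many scales.

Following Fernique (see [15]), we fix the law of the index and optimize over couplings. A *random index* is a random element $t$ of $\mathcal H$ with finitely many values. Write $H(t)$ for its Shannon entropy, $|t|_1=E\|t\|_1$ and $|t|_2^2=E\|t\|_2^2$. Let $W_S(t)$ be the supremum of $ES(t)$ over all couplings of $t$ with $X$, and define $W_R$ and $W_G$ likewise. These functionals are nonnegative, positively homogeneous and subadditive, and adding a constant index does not change them.

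**Lemma 1** *(a) If $\|t\|_\infty\le\tau$ and $0<\lambda\le1/\tau$, then*
$$\max\big(W_S(t),W_G(t)\big)\le\lambda|t|_2^2+H(t)/\lambda. \tag{1}$$

*(b) Let $\mu$ be a law with full support on a finite set $A$, and let $Y$ be an integrable random vector in $\mathbb R^A$. Let $W(Y)$ be the supremum of $EY_a$ over couplings of $Y$ with $a\sim\mu$. For $\beta>0$ put*
$$F(y)=\frac1\beta\log\sum_a\mu_ae^{\beta y_a},\qquad \Phi(Y)=\min_{c\in\mathbb R^A}\Big(EF(Y+c)-\sum_a\mu_ac_a\Big).$$
*The minimizer $c$ exists and is unique up to constant vectors. If $a$ is drawn from the probability vector $\nabla F(Y+c)$, then $a\sim\mu$ and*
$$W(Y)-H(\mu)/\beta\le\Phi(Y)\le EY_a\le W(Y). \tag{2}$$

*Proof.* (a) Let $\mu(t)$ be the probability of the value taken by $t$. For fixed $u$ with $\|u\|_\infty\le\tau$ we have $Ee^{\lambda S(u)}\le e^{\lambda^2\|u\|_2^2}$. Hence $E[\mu(t)\exp(\lambda S(t)-\lambda^2\|t\|_2^2)]\le1$ under any coupling, and Jensen's inequality gives (1). The same argument applies to $G$.

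(b) Modulo constant vectors, the function being minimized is coercive and strictly convex. Its critical point equation is $E\nabla F(Y+c)=\mu$. The first inequality in (2) follows from $F(y)\ge y_a+\beta^{-1}\log\mu_a$. The second follows from $F(y)\le\langle\nabla F(y),y\rangle$, and the third is the definition of $W$. ∎

We call this the *Gibbs coupling*. The next lemma is a form of the Lindeberg argument of [6], adapted to a fixed index law and to side information.

**Lemma 2** *Let $(X_i,Z_i)$ be independent pairs with $E\operatorname{Var}(f(X_i)\mid Z_i)=\rho\operatorname{Var}f(X_i)$ for all $i$ and all square integrable $f$. Let $w$ be a random index with $\|w\|_\infty\le\tau$. Let $W_S(w\mid Z)$ be the supremum of $ES(w)$ over couplings of the law of $w$ with the conditional law of $X$ given $Z$. Then for $0<\beta\le1/\tau$,*
$$\big|EW_S(w\mid Z)-\sqrt\rho\,W_G(w)\big|\le C\big(H(w)/\beta+\beta^2\tau|w|_2^2\big).$$

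*Proof.* Let $w$ take the values $w_a$ with probabilities $\mu_a$. Define $x_i\in\mathbb R^A$ by
$$x_{i,a}=w_{a,i}(X_i)-E[w_{a,i}(X_i)\mid Z_i].$$
Put $Y^1=\sum_ix_i$, and let $Y^0=(\sqrt\rho\,G(w_a))_a$ be independent of $(X,Z)$. The subtracted conditional means have expectation zero, so they do not affect $EW_S(w\mid Z)$.

Condition on $Z$ and put $Y^u=\sqrt u\,Y^1+\sqrt{1-u}\,Y^0$. By (2) it suffices to bound the mean over $Z$ of $\frac d{du}\Phi(Y^u)$ for $0<u<1$. By the envelope theorem we may differentiate with the minimizer $c$ held fixed. Write $Y=Y^u+c$ and $p=\nabla F$. Direct differentiation gives
$$|\nabla^3F(y)(z,x,x)|\le2\beta^2\|z\|_\infty\sum_ap_a(y)x_a^2,\qquad p_a(y+z)\le e^{2\beta\|z\|_\infty}p_a(y). \tag{3}$$

Let $\Sigma_i=E[x_ix_i^{\top}\mid Z_i]$. Expand $\nabla F$ about $Y-\sqrt u\,x_i$, which is conditionally independent of $x_i$, and then move the Hessian back to $Y$. Since $Ep_a(Y)=\mu_a$, (3) yields, conditionally on $Z$,
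$$E\langle\nabla F(Y),x_i\rangle=\sqrt u\,E\operatorname{tr}(\nabla^2F(Y)\Sigma_i)+O\Big(u\beta^2\tau\sum_a\mu_a\Sigma_i(a,a)\Big).$$
Treat $Y^0$ by Gaussian integration by parts, and average over $Z$. With $\Delta=\sum_i(\Sigma_i-E\Sigma_i)$, and with $a,a'$ two conditionally independent draws from $p(Y)$, we obtain
$$E\frac d{du}\Phi(Y^u)=\frac\beta2E\big[\Delta(a,a)-\Delta(a,a')\big]+O(\beta^2\tau|w|_2^2).$$

For fixed $a,a'$, the entry $\Delta(a,a')$ is a sum of independent centered functions of the $Z_i$. They are bounded by $2\tau^2$ and have total variance at most $\tau^2\|w_a\|_2^2$. The random pair $(a,a')$ has entropy at most $2H(w)$. So (1), applied to the $Z_i$ with $\lambda=\beta^2/2$, bounds both $|E\Delta(a,a)|$ and $|E\Delta(a,a')|$ by $C(\beta^2\tau^2|w|_2^2+H(w)/\beta^2)$. Since $\beta\tau\le1$, the lemma follows. ∎

To pass to many scales we use two known facts about the uniform law $U$ on $\{1,\dots,M\}^n$, where $M\ge2$.

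*Transport* (Marton [12], Samson [13]). Any law $\nu$ has a coupling $(J,J')$ with $U$ such that
$$\sum_iE\,P(J_i\ne J'_i\mid J')^2\le C\,\mathrm{KL}(\nu\|U).$$
We may prescribe which of the two laws is that of $J'$.

*Hypercontractivity* (see [8]). Let $\mathsf T$ be the Markov operator that resamples each coordinate independently with probability $\delta$. Then
$$E(\mathsf Tf)^2\le(Ef)^{1+\kappa}\qquad\text{for } 0\le f\le1 \text{ and } 0\le\kappa\le\delta/(C\log M).$$

The following lemma is the core of the paper. Its division of the digits of $s$ into likely and unlikely ones was suggested by the spread method of [1, 9].

**Lemma 3** *For each $0<\delta\le1/2$ there is $\zeta\in[\exp(-C\delta^{-2}),\delta]$ with the following property. Let $0<\eta\le\zeta$ and $\theta_k=2^{-k}\theta_0>0$. Let $s$ and $w_k,r_k$, $k\ge0$, be random indices on one finite probability space, all but finitely many of them zero. Suppose that positive numbers $h_k$ and $\Lambda$ satisfy*
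$$H(w_k,r_k)\le h_k,\qquad \max(|w_k|_2^2,|r_k|_2^2)\le\theta_k^2h_k,\qquad\sum_k\theta_kh_k\le\Lambda,$$
$$\|w_k\|_\infty\le\eta\theta_k,\qquad\|r_k\|_\infty\le\theta_k,\qquad|r_k|_1\le(\zeta/\eta)\theta_kh_k,\qquad|s|_1\le\Lambda .$$
*Then $w=\sum w_k$ and $r=\sum r_k$ satisfy*
$$|W_S(w)-W_G(w)|\le C\delta\Lambda,\qquad W_S(w+r+s)\ge W_G(w)-C\delta\Lambda .$$

*Proof.* Put $M=\lceil1/\delta\rceil$ and $D=(M/\delta)^2$, and take $\kappa=\delta^2/C\le1$ admissible for hypercontractivity. Let $d$ be the least positive integer with $2^{-d/4}\sqrt{MD/\kappa}\le\delta$. Put $Q=4^{dM}$ and $\zeta=\delta^3/Q^2$. Since $d\le C\log(1/\delta)$, this $\zeta$ lies in the stated range.

*Step 1: separated blocks.* Enlarge $h_k$ by replacing $\theta_kh_k$ with $a_k=\sum_j2^{-|k-j|/2}\theta_jh_j$. Then
$$\sum_k a_k\le6\Lambda,\qquad \sqrt2\le h_{k+1}/h_k\le2\sqrt2 .$$
By (1) with $\lambda=1/\theta_k$, the values of $W_S$ and $W_G$ at $\pm w_k$ and $\pm r_k$ are at most $2a_k$.

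Cut the integers $k\ge0$ into consecutive runs of length $d$ and number the runs. For some residue modulo $M$, the runs with that residue carry at most $1/M$ of $\sum a_k$. Set $w_k=r_k=0$ on these runs. This changes each quantity in the conclusion by at most $C\delta\Lambda$.

The remaining integers form blocks $B_1,B_2,\dots$ of length less than $dM$, separated by gaps of length $d$. Choose $L\ge1$ so that $w_k=r_k=0$ beyond $B_L$, and put
$$u_l=\sum_{k\in B_l}w_k,\qquad y_l=\sum_{k\in B_l}r_k,\qquad A_l=\sum_{k\in B_l}a_k,\qquad K_l=h_{\max B_l},$$
$$\tau_l=\eta QA_l/K_l,\qquad\beta_l=K_l/(\delta A_l).$$
For $k\in B_l$ we have $h_k\ge K_l/Q$, and also $h_k\ge2^{d/2}K_{l-1}$ if $l\ge2$. Therefore
$$H(u_l,y_l)\le CK_l,\qquad\|u_l\|_\infty\le\tau_l,\qquad\beta_l\tau_l=\eta Q/\delta\le1,\qquad|u_l|_2^2\le QA_l^2/K_l,$$
$$\sqrt{K_{l-1}}\,\big(|u_l|_2+|y_l|_2\big)\le C2^{-d/4}A_l\qquad(l\ge2). \tag{4}$$
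In particular the error in Lemma 2, for $u_l$ and $\beta_l$, is at most $C(\delta+\eta Q^2/\delta^2)A_l\le C\delta A_l$.

*Step 2: reduction.* Let $\Gamma=\sum_lW_G(u_l)$, so that $0\le\Gamma\le C\Lambda$. Subadditivity and Lemma 2 with constant $Z$ give $W_G(w)\le\Gamma$ and $W_S(w)\le\Gamma+C\delta\Lambda$. We shall prove that
$$W_S(w+r+s)\ge\Gamma-C\delta\Lambda. \tag{5}$$

This is enough. Taking $r=s=0$ gives $W_S(w)\ge\Gamma-C\delta\Lambda$. Now apply this case to $N$ independent copies of $X$, with $w_k$ replaced by $N^{-1/2}(w_k,\dots,w_k)$. The hypotheses persist and $\Gamma$ is unchanged. Since $w$ has finitely many values, the central limit theorem holds for the corresponding vector of sums in the $L^1$ Wasserstein distance. Letting $N\to\infty$ gives $W_G(w)\ge\Gamma-C\delta\Lambda$, and both conclusions follow.

*Step 3: a finite sample space and a filtration.* Let $Z_{i,1},\dots,Z_{i,M}$ be copies of $X_i$, all independent of each other and of the random indices. We shall construct a vector $J$ that is uniform on $\{1,\dots,M\}^n$ given $Z$. Then $(Z_{i,J_i})_i$ has the law of $X$.

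An index $t$ gives an array $t(i,m)=t_i(Z_{i,m})$. For a random array $f$ write
$$\langle f,J\rangle=\sum_if(i,J_i),\qquad [f]^2=E\sum_{i,m}f(i,m)^2 .$$
For each of our random indices, $[t]=\sqrt M|t|_2$ and $E\sum_{i,m}t(i,m)=0$. Given $Z$, all choices below are finite dimensional, and we make them measurably in $Z$.

Expand the positive and negative parts of each $s(i,m)$ in binary. For $\alpha=(i,m,e,\pm)$ with $e\in\mathbb Z$, let $z_\alpha\in\{0,1\}$ be the coefficient of $\pm2^{-e}$. If $n_e$ is the expected number of nonzero digits with exponent $e$, then $\sum_e2^{-e}n_e=M|s|_1$. The numbers $N_e=\sum_{j\le e}2^{(e-j)/2}n_j$ satisfy
$$N_e\ge n_e,\qquad N_{e+1}\ge\sqrt2N_e,\qquad\sum_e2^{-e}N_e\le4M\Lambda. \tag{6}$$
We ignore exponents with $N_e=0$, and define thresholds
$$\pi_{l,e}=\big(N_e/(DK_l)\big)^{2/\kappa}.$$

Starting from $\mathcal F_0=\sigma(Z)$, define successively
$$\mathcal G_l=\mathcal F_{l-1}\vee\sigma(u_l,y_l),\qquad\mathcal F_l=\mathcal G_l\vee\sigma(z_\alpha:\alpha\in\mathcal P_l).$$
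For $l<L$, the set $\mathcal P_l$ consists of those $\alpha\notin\mathcal P_1\cup\dots\cup\mathcal P_{l-1}$ with $P(z_\alpha=1\mid\mathcal G_l)\ge\pi_{l,e}$. The set $\mathcal P_L$ consists of all remaining $\alpha$. Thus a digit is revealed as soon as it becomes likely enough.

Let $q_l$ be the array formed from the digits in $\mathcal P_l$. It is $\mathcal F_l$-measurable, and entrywise $\sum q_l=s$ and $\sum|q_l|=|s|$.

A digit with probability $p$ has entropy at most $p\log(3/p)$. By the geometric growth in (6), for $l<L$,
$$H(\mathcal F_l\mid\mathcal G_l)\le\sum_{e:\,N_e\le DK_l}N_e\Big(\log3+\frac2\kappa\log\frac{DK_l}{N_e}\Big)\le\frac{CDK_l}\kappa .$$
The $K_l$ also grow geometrically, so
$$H(\mathcal F_l\mid Z)\le CDK_l/\kappa\qquad(1\le l<L). \tag{7}$$

We use transport in the following form. Suppose that, given a $\sigma$-field $\mathcal A$, the pair $(J,J')$ is a transport coupling of $U$ and a random law $\nu$. Suppose also that the array $f$ is conditionally independent of $J$ given $(J',\mathcal A)$. Replacing $f$ by its conditional expectation and applying Cauchy–Schwarz gives
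$$|E\langle f,J\rangle-E\langle f,J'\rangle|\le C\big(E\,\mathrm{KL}(\nu\|U)\big)^{1/2}\,\big[E(f\mid J',\mathcal A)\big]. \tag{8}$$

*Step 4: a coupling for one block.* Work conditionally on $\mathcal F_{l-1}$. Take a uniform vector $\tilde I$ and couple the label $(u_l,y_l)$ to it by the Gibbs coupling, with scores $\langle u_l,\tilde I\rangle$ and parameter $\beta_l$. Obtain $I$ from $\tilde I$ by resampling each coordinate with probability $\delta$. Let $\nu_l$ be the conditional law of $I$ given $\mathcal G_l$.

Since $I$ is uniform given $\mathcal F_{l-1}$,
$$E(\nu_l\mid\mathcal F_{l-1})=U,\qquad E\,\mathrm{KL}(\nu_l\|U)\le H(u_l,y_l)\le CK_l. \tag{9}$$
Changing one coordinate of $\tilde I$ changes each score by at most $2\tau_l$. So (3) and Bayes' rule give
$$|M\nu_l(I_i=m)-1|\le C\eta Q/\delta\qquad\text{for all }i,m. \tag{10}$$

We claim also that
$$E\langle u_l,I\rangle\ge(1-\delta)\sqrt{1-1/M}\;W_G(u_l)-C\delta A_l. \tag{11}$$
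Lemma 2 applies with $\rho=1-1/M$. It provides a coupling of the indices with a vector $J'$, uniform given $Z$, such that
$$E\langle u_l,J'\rangle\ge\sqrt\rho\,W_G(u_l)-C\delta A_l .$$
If $l\ge2$, transport the conditional law of $J'$ given $\mathcal F_{l-1}$ to $U$. Its mean relative entropy is at most $H(\mathcal F_{l-1}\mid Z)$. By (8), (7) and (4), the transport costs at most
$$C\sqrt{MD/\kappa}\,2^{-d/4}A_l\le C\delta A_l .$$
We now have a vector that is uniform given $\mathcal F_{l-1}$. By (2), $E\langle u_l,\tilde I\rangle$ falls short of its value by at most $CK_l/\beta_l=C\delta A_l$. Resampled coordinates contribute mean zero, so $E\langle u_l,I\rangle=(1-\delta)E\langle u_l,\tilde I\rangle$. This proves (11).

*Step 5: joining the blocks.* First sample $Z$ and all the indices, and draw $J^L$ from $\nu_L$. For $l=L-1,\dots,1$, draw $J^l$ from $J^{l+1}$ by the kernel of a transport coupling of $U$ and $\nu_l$, in which $J^{l+1}$ plays the role of $J'$. This kernel is $\mathcal G_l$-measurable, and each draw uses fresh randomness.

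By downward induction, $J^l$ has conditional law $\nu_l$ given $\mathcal F_l$. Indeed, if this holds for $l+1$, then $J^{l+1}$ is uniform given $\mathcal F_l$ by (9), and the kernel carries $U$ to $\nu_l$. In particular $J^1$ is uniform given $Z$. With $f_l=u_l+y_l+q_l$, it follows that
$$W_S(w+r+s)\ge\sum_lE\langle f_l,J^1\rangle .$$

We first evaluate $f_l$ at $J^l$. Since $\sum_l(y_l+q_l)=r+s$ is centered, (10) gives
$$\Big|\sum_lE\langle y_l+q_l,J^l\rangle\Big|\le\frac{C\eta Q}\delta\Big(\sum_l|y_l|_1+|s|_1\Big)\le\frac{C\zeta Q}\delta\Lambda\le C\delta\Lambda .$$
Together with (11), this shows that
$$\sum_lE\langle f_l,J^l\rangle\ge\Gamma-C\delta\Lambda. \tag{12}$$

It remains to replace $J^l$ by $J^1$ for $l\ge2$. For each $j<l$, apply (8) to $f_l$ and the pair $(J^j,J^{j+1})$, with $\mathcal A=\mathcal G_j$. The data $(J^{j+1},\mathcal G_j)$ are produced from $(J^l,\mathcal G_{l-1})$ and fresh randomness. Jensen's inequality, (9) and $\sum_{j<l}\sqrt{K_j}\le C\sqrt{K_{l-1}}$ therefore give
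$$|E\langle f_l,J^1\rangle-E\langle f_l,J^l\rangle|\le C\sqrt{K_{l-1}}\,\big[E(f_l\mid J^l,\mathcal G_{l-1})\big]. \tag{13}$$
By (4), the part $u_l+y_l$ contributes at most $C\sqrt M\,2^{-d/4}A_l\le C\delta A_l$ to the right side.

For the part $q_l$, consider the $\mathcal F_l$-measurable event $O_\alpha=\{z_\alpha=1,\ \alpha\in\mathcal P_l\}$. A digit that reached its threshold at stage $l-1$ cannot belong to $\mathcal P_l$. Hence
$$P(O_\alpha\mid\mathcal G_{l-1})\le\min(1,\pi_{l-1,e}).$$
Jointly with $\mathcal F_l$, the vector $J^l$ is distributed as a resampled copy of $\tilde I$, and $\tilde I$ is uniform given $\mathcal G_{l-1}$. Thus $P(O_\alpha\mid J^l,\mathcal G_{l-1})=\mathsf Tf(J^l)$, where $f(\tilde I)=P(O_\alpha\mid\tilde I,\mathcal G_{l-1})$. By hypercontractivity,
$$E\,P(O_\alpha\mid J^l,\mathcal G_{l-1})^2\le\min(1,\pi_{l-1,e})^\kappa\,P(z_\alpha=1).$$
Write $x_{l,e}=N_e/(DK_{l-1})$. Sum over $(i,m)$, and use the triangle inequality over exponents and signs. This gives
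$$\sqrt{K_{l-1}}\,\big[E(q_l\mid J^l,\mathcal G_{l-1})\big]\le2\sum_e2^{-e}\sqrt{K_{l-1}N_e}\,\min(1,x_{l,e})=\frac2{\sqrt D}\sum_e2^{-e}N_e\min\big(x_{l,e}^{1/2},x_{l,e}^{-1/2}\big).$$
For fixed $e$ the numbers $x_{l,e}$ decrease at least geometrically in $l$, so the last minimum sums over $l$ to at most $C$. By (6), the total contribution of the $q_l$ to (13) is at most $CM\Lambda/\sqrt D=C\delta\Lambda$. Now (12) and (13) give (5), and Lemma 3 is proved. ∎

The levels required by Lemma 3 come from chaining. Recall that
$$\gamma_p(V,\|\cdot\|)=\inf\ \sup_{v\in V}\ \sum_{j\ge0}2^{j/p}\operatorname{diam}A_j(v).$$
The infimum is over nested sequences of partitions of $V$, the zeroth trivial and the $j$-th having at most $2^{2^j}$ cells, and $A_j(v)$ is the cell containing $v$. Talagrand's majorizing measure theorem [14] states that $\gamma_2(V,\|\cdot\|_2)\le CE\max_VG$.

**Lemma 4** *Let $V\subset\mathcal H$ be finite, $0<\eta\le\infty$ and $\Lambda>0$. Suppose that*
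$$\gamma_2(V,\|\cdot\|_2)+\gamma_1(V,\|\cdot\|_\infty)/\eta\le\Lambda,$$
*where terms and bounds involving $\eta$ are omitted if $\eta=\infty$. Then there are $v_*\in V$, numbers $\theta_k=2^{-k}\theta_0$ and maps $v\mapsto v_k$, all but finitely many zero, such that*
$$v=v_*+\sum_kv_k,\qquad\|v_k\|_\infty\le\eta\theta_k,\qquad\sum_k\|v_k\|_2^2/\theta_k\le C\Lambda .$$
*For every random element $v$ of $V$ there are $h_k>0$ with $H(v_k)\le h_k$, $|v_k|_2^2\le\theta_k^2h_k$ and $\sum\theta_kh_k\le C\Lambda$.*

*Proof.* Intersect nearly optimal sequences of partitions for the two norms, shift the index by one, and choose a point in each cell. This gives a finite expansion $v=v_*+\sum_{j\ge1}\Delta_j(v)$, where $\Delta_j$ takes at most $2^{2^j}$ values and
$$\sum_j\big(2^{j/2}\|\Delta_j\|_2+2^j\|\Delta_j\|_\infty/\eta\big)\le C\Lambda .$$
Put
$$m_j(v)=\sum_{i\ge j}2^{(i-j)/2}\big(2^{-i/2}\|\Delta_i\|_2+2\|\Delta_i\|_\infty/\eta\big).$$
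Then $m_j\ge\sqrt2\,m_{j+1}$, and $\sum2^jm_j\le\theta_0$ for a suitable $\theta_0=C\Lambda$. The set $I_k(v)=\{j:\theta_k/2<m_j\le\theta_k\}$ therefore has at most two elements.

Let $v_k=\sum_{j\in I_k}\Delta_j$ and $n_k=\sum_{j\in I_k}2^j$. We have
$$\|v_k\|_\infty\le\eta\theta_k,\qquad\|v_k\|_2^2\le2\theta_k^2n_k,\qquad\sum_k\theta_kn_k\le2\theta_0 .$$
The integer $n_k$ determines $I_k$, and given $n_k$ the vector $v_k$ takes at most $2^{n_k}$ values. Comparison with a geometric law gives $H(n_k)\le(1+En_k)\log2$. So $h_k=2(1+En_k)$ has the required properties. ∎

We can now prove the main result.

**Theorem 2** *Let $X_1,\dots,X_n$ be independent, let the finite set $T\subset\mathcal H$ split at size $\Lambda$, and let $0<\delta\le1/2$. There is a map $t\mapsto t'$ from $T$ to $\mathcal H$ with*
$$\|t-t'\|_1\le\exp(C\delta^{-4})\,\Lambda\qquad\text{for all }t\in T$$
*such that, for both $Y=S$ and $Y=R$ and for every function $c:T\to\mathbb R$,*
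$$\Big|E\max_{t\in T}\big(Y(t')+c(t)\big)-E\max_{t\in T}\big(G(t')+c(t)\big)\Big|\le\delta\Lambda, \tag{14}$$
$$E\max_{t\in T}\big(G(t')+c(t)\big)\le E\max_{t\in T}\big(Y(t)+c(t)\big)+\delta\Lambda. \tag{15}$$

The map does not depend on $c$, so it serves for all penalties and all subclasses at once.

*Proof.* We may assume $\Lambda>0$, and it suffices to obtain errors $C\delta\Lambda$. Apply Lemma 4 with $\eta=\infty$ to $\{v(t):t\in T\}$. Take $\zeta$ from Lemma 3, and put $N=\lceil\delta^{-2}\rceil$ and $\epsilon_j=(\zeta/4)^j$.

For $1\le j\le N$, divide each component function of $v_k$ into four pieces, according to whether its absolute value divided by $\theta_k$ lies in
$$[0,\epsilon_{j+1}],\qquad(\epsilon_{j+1},\epsilon_j],\qquad(\epsilon_j,1/2],\qquad(1/2,\infty).$$
Centering the four pieces gives $v_k=w_k^j+z_k^j+r_k^j+s_k$. Put $w^j=\sum_kw_k^j$ and $z^j=\sum_kz_k^j$, and define
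$$t'=v_*+\frac1N\sum_{j=1}^Nw^j .$$
Then
$$\|t-t'\|_1\le\Lambda+\sum_k\frac{2\|v_k\|_2^2}{\epsilon_{N+1}\theta_k}\le\exp(C\delta^{-4})\Lambda .$$

Let $t$ be a random element of $T$, with $h_k$ as in Lemma 4. For $\eta_j=2\epsilon_{j+1}\le\zeta$ we have
$$\|w_k^j\|_\infty\le\eta_j\theta_k,\qquad\|r_k^j\|_\infty\le\theta_k,\qquad|r_k^j|_1\le\frac{2\theta_kh_k}{\epsilon_j}=\frac\zeta{\eta_j}\theta_kh_k,\qquad|s_k|_1\le4\theta_kh_k .$$
Lemma 3, applied with $s=s(t)+\sum s_k$ and with $C\Lambda$ in place of $\Lambda$, gives
$$W_G(w^j)\le W_S(t-z^j)+C\delta\Lambda\le W_S(t)+\sum_kW_S(-z_k^j)+C\delta\Lambda .$$
The second ranges are disjoint as $j$ varies, so $\sum_j|z_k^j|_2^2\le\theta_k^2h_k$. Also $\|z_k^j\|_\infty\le\delta\theta_k$. By (1) with $\lambda=1/(\delta\theta_k)$, the average of $W_S(-z_k^j)$ over $j$ is at most $2\delta\theta_kh_k$. Averaging over $j$ and using subadditivity, we obtain
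$$W_G(t')\le W_S(t)+C\delta\Lambda .$$
Lemma 3 also applies to the averages $N^{-1}\sum_jw_k^j$ with $r=s=0$, and gives
$$|W_S(t')-W_G(t')|\le C\delta\Lambda .$$

The expectation $E\max_t(G(t')+c(t))$ is the supremum of $W_G(t')+Ec(t)$ over random elements $t$ of $T$. The other expected maxima have the same representation, so (14) and (15) follow for $S$.

Finally, $R$ is the sum process of the independent pairs $(\sigma_i,X_i)$ for the functions $(\sigma,x)\mapsto\sigma t_i(x)$. This substitution preserves all three norms and the covariance. The same estimates therefore hold for $R$, with the same map. ∎

When a class is already small in the uniform norm, it need not be moved.

**Theorem 3** *Let $X_1,\dots,X_n$ be independent, let $T\subset\mathcal H$ be a finite set of bounded tuples, and let $0<\delta\le1/2$. For $Y=S$ or $Y=R$ and every $c:T\to\mathbb R$,*
$$\Big|E\max_T(Y+c)-E\max_T(G+c)\Big|\le\delta\,E\max_TG+\exp(C\delta^{-2})\,\gamma_1(T,\|\cdot\|_\infty).$$

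*Proof.* Apply Lemma 4 with $\eta=\zeta$ and $\Lambda=CE\max_TG+\gamma_1(T,\|\cdot\|_\infty)/\zeta$. Lemma 3, with $w_k=v_k$ and $r=s=0$, gives $|W_Y(t)-W_G(t)|\le C\delta\Lambda$ for every random element $t$ of $T$. Conclude as in Theorem 2 and rescale $\delta$. ∎

The classical chaining bound is $E\max_TS\le C(E\max_TG+\gamma_1(T,\|\cdot\|_\infty))$; see [14], and [7, Lemma C.2] for a recent use. Theorem 3 turns this into a two-sided invariance principle. Along any sequence of finite classes with $\gamma_1=o(E\max G)$, the three expected suprema are asymptotically equal, however fast the classes grow.

## Applications

**Bernoulli processes.** For finite $T\subset\mathbb R^n$ put $b(T)=E\max_T\langle t,\sigma\rangle$ and $g(T)=E\max_T\langle t,g\rangle$, where $g$ is a standard Gaussian vector. Theorem 1(i) and (15) give the following.

**Corollary 1** *For every finite $T\subset\mathbb R^n$ and $0<\delta\le1/2$ there are sets $T_1,T_2$ with $T\subset T_1+T_2$,*
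$$g(T_2)\le(1+\delta)\,b(T)\qquad\text{and}\qquad\max_{t\in T_1}\|t\|_1\le\exp(C\delta^{-4})\,b(T).$$

No constant below 1 can replace $1+\delta$, whatever dimension-free constant is allowed in the second bound. To see this, take $T=\{\pm u\}$ with $u=n^{-1/2}(1,\dots,1)$. A perturbation bounded in $\ell_1$ changes inner products with $u$ by $O(n^{-1/2})$. So $g(T_2)\ge\sqrt{2/\pi}-o(1)$, while $b(T)\to\sqrt{2/\pi}$.

The dual statement is a dimension-free comparison of Gaussian vectors with random signs.

**Corollary 2** *Let $0<\delta\le1/2$. Let $\xi$ be a random vector in $\mathbb R^n$ such that $\|\xi\|_\infty\le\exp(-C\delta^{-4})$ and $E\phi(\xi)\le E\phi(g)$ for all convex $\phi:\mathbb R^n\to\mathbb R$. Then $E\phi(\xi)\le E\phi((1+\delta)\sigma)$ for all such $\phi$.*

*Proof.* Corollary 1, applied with $\delta/2$, gives $E\max_T\langle t,\xi\rangle\le(1+\delta)b(T)$ for every finite $T$. We pass to general convex functions by tensorization, as in Liu [11] and van Handel [15].

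By monotone approximation it suffices to treat a finite maximum $\phi(x)=\max_a(\langle t_a,x\rangle+c_a)$. Let $\bar c$ be the mean of $c_a$ at a maximizer for $x=\xi$, and fix $\epsilon>0$. Let $T_N$ be the set of vectors $(t_{a_1},\dots,t_{a_N})$ with $\sum_lc_{a_l}\ge N(\bar c-\epsilon)$.

The vector $\xi^N$ of $N$ independent copies of $\xi$ satisfies the hypotheses in $\mathbb R^{nN}$. By the law of large numbers,
$$N\big(E\phi(\xi)-\bar c\big)-o(N)\le E\max_{T_N}\langle t,\xi^N\rangle\le(1+\delta)b(T_N)\le N\big(E\phi((1+\delta)\sigma)-\bar c+\epsilon\big).$$
Divide by $N$, let $N\to\infty$, and then let $\epsilon\to0$. ∎

**The error deviance and the Rademacher statistic.** Let $x_1,\dots,x_n$ be an independent sample from $P$, let $\mathcal F\subset L^2(P)$ be finite, and write $e(f)=\int f\,dP$. Associate with $f$ the tuple whose components all equal $e(f)-f$. Then $\max S$ is the signed error deviance of [10], and $\max R$ is the one-sided Rademacher statistic of the centered class. By Theorem 1(ii) and symmetrization, this set of tuples splits at size $C\mathcal R$, where
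$$\mathcal R=E\max_{f\in\mathcal F}\Big|\sum_i\sigma_i\big(f(x_i)-e(f)\big)\Big| .$$

The construction in Theorem 2 treats all components alike. It therefore yields functions $f'$ with
$$n\int|f-f'|\,dP\le\exp(C\delta^{-4})\,\mathcal R .$$
For these functions the expected deviance, the expected centered Rademacher statistic and the expected Gaussian supremum agree to within $\delta\mathcal R$. All three exceed the smaller of $E\max S$ and $E\max R$ for $\mathcal F$ by at most $\delta\mathcal R$.

A learner can exploit the difference $f-f'$ only by depending appreciably on individual sample points. This leads to our last result.

**Corollary 3** *Let $0<\delta\le1/2$ and $\epsilon=\exp(-C\delta^{-4})$. Let $\hat f\in\mathcal F$ be chosen from the sample, possibly at random. Suppose that the conditional law of each $x_i$ given $\hat f$ has a density between $1-\epsilon$ and $1+\epsilon$ with respect to $P$. Then*
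$$E\Big[ne(\hat f)-\sum_i\hat f(x_i)\Big]\le(1+\delta)\,\mathcal R .$$

*Proof.* Let $\hat t$ be the tuple of $\hat f$. Apply Theorem 2 with $\delta$ divided by a suitable constant. By (14) and (15),
$$ES(\hat t')\le E\max_tS(t')\le E\max_tR(t)+\tfrac\delta2\mathcal R\le\big(1+\tfrac\delta2\big)\mathcal R .$$
The components of $t-t'$ are centered, so the density assumption gives
$$|ES(\hat t-\hat t')|\le\epsilon\max_t\|t-t'\|_1\le\tfrac\delta2\mathcal R .$$
Adding the two bounds completes the proof. ∎

The assumption holds for every $(\epsilon/2)$-differentially private learner, and $\epsilon$ does not depend on $n$, $P$ or $\mathcal F$. Without the assumption the factor 2 is necessary. Let $P$ be uniform on $N\gg n^2$ points, and let $\mathcal F$ consist of the indicators of sets that omit at most $n$ points. The function that omits exactly the sample has deviance $(1-o(1))n$, whereas $\mathcal R=(1/2+o(1))n$.

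The dependence on $\delta$ in these results is exponential, and we do not claim that it is optimal. We do not know whether a power of $1/\delta$ suffices in Theorem 2.
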